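# Who Knows What? Identifying Information Networks and Demand in Cournot Oligopoly with Bounded Cost Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an oligopoly of four or more firms in which the econometrician does not know who observes whose cost. Demand and strategies are nonparametric, common shocks are latent, and there are no instruments. Cost shocks are scalar and bounded, with a smooth density that is positive up to the boundary. They may depend on one another and on the common shocks. Under rank and non-overlap conditions on strategies, outputs identify the information network. Prices then identify the demand curve of every latent state over the range of output in that state. The results cover two cases. In the first, there is one monotone common shock, outputs are strategic substitutes, and each cost is hidden from at least one rival. In the second, there are several common shocks, and every combination of them moves more than twice as many firms as a known bound on the number who observe any one cost. In the first case, identification can fail if complete information is admitted.

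**JEL classification:** C14, C57, D43, D82, L13.

**Keywords:** Cournot Oligopoly, Information Sharing, Networks, Identification, Unobserved Heterogeneity.

## 1 Introduction

What firms know about one another's costs determines how production is allocated among them. Vives (2002) shows that in large Cournot markets the welfare loss from private information can exceed the loss from market power. To measure that loss, or to detect an exchange of information, one must first learn who knows what. Market data seem ill suited to the task. Two outputs may move together because the firms' costs are correlated, because both firms respond to a shock that the econometrician misses, or because one firm observes the other's cost.

Empirical work therefore usually fixes the information structure or settles for bounds. Aryal and Zincenko (2021), henceforth AZ, take the first route. They assume that each cost shock is known only to its owner and is independent of all other shocks. They then identify a linear or parametric demand curve, and the cost distributions, without instruments. These assumptions are substantive: in their application to crude oil, twelve of the twenty producers are treated as members of OPEC.

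This paper shows that the information network can be identified rather than assumed. We consider four or more firms whose cost shocks are bounded and have a smooth density that is positive up to the boundary. The shocks may be arbitrarily dependent on each other and on a latent market state. Strategies must satisfy rank and non-overlap conditions, but they need not come from any particular model of conduct.

Theorem 1 shows that the distribution of outputs identifies the set of firms that observe each cost. Theorem 2 shows that prices then identify the nonparametric demand curve of each state, over the whole range of total output in that state. With one monotone common shock and strategic substitutes, the network may be anything in which no cost is known to all firms. With several common shocks, their number is also identified and they need not be monotone, but each cost must reach sufficiently few firms relative to the common shocks.

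Three further results complete the analysis. If unconnected groups of firms have conditionally independent costs, and the conditions above survive the removal of any one group, then the distribution of states and outputs is identified. Under Cournot conduct this yields expected marginal costs (Theorem 3). If complete information is admitted, neither the network nor the demand slope need be identified (Proposition 1). In the one-shock case, the support of outputs alone identifies the network (Proposition 2).

The argument rests on markets in which all cost shocks but one are extreme. As the state and the remaining shock vary, outputs sweep out a surface. This surface may lie inside the support of the data, but the density is singular along it, and an oscillating average detects the singularity. Each tangent space of the surface contains exactly one direction that could be a response to a single cost shock. The firms that move in that direction are those that observe the shock. Following that direction holds the state fixed, so prices trace a demand curve.

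The paper relates to three literatures. The first concerns unknown information structures. Bergemann and Morris (2013), Grieco (2014) and Magnolfi and Roncoroni (2023) study what can be learned about payoffs under weak informational assumptions. Miyashita (2024) identifies a canonical information structure in linear-quadratic-Gaussian games from the joint distribution of actions and the state. Bajari and Ye (2003) screen for collusion by testing conditional independence. The closest result is AZ's observation that fully private and complete information differ at a firm's lowest output. The idea of looking at extreme costs is theirs. Their argument uses one extreme state and compares two information structures, whereas ours works in every state and recovers a network.

The second literature concerns latent variables. Hu and Schennach (2008) and D'Haultfœuille and Février (2015) use conditionally independent measurements, the latter with moving supports. Guerre and Luo (2019) use jumps in bid densities and note that continuous heterogeneity moves the jumps into derivatives. Bounded supports and density jumps replace independence in Cruces (2010) and Barin-Pacela et al. (2024). Sparse Jacobians identify nonlinear mixtures in Zheng, Ng and Zhang (2022) and Brady et al. (2023). In these last four papers the observables determine the latent variables, while here the shocks outnumber the outputs. We also borrow two standard tools: the uniqueness argument for sparse errors (see Candès and Tao, 2005) and the detection of singularities by oscillatory integrals (Hörmander, 1983, Chapters 7–8).

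The third literature identifies structural functions without external instruments. Gabaix and Koijen (2024) and MacKay and Miller (2025) restrict covariances between shocks. Ben-Moshe and Genesove (2025) identify a production frontier from a support condition when inputs are observed. In Theorem 2, the identifying restriction is that a firm cannot react to a cost it does not see.

Section 2 presents the model and Section 3 the identification results. Section 4 discusses the assumptions, and Section 5 concludes. All proofs are in Appendix A.

**Notation.** For a vector $x$, $x^+$ is the sum of its entries and $x_J$ is the subvector indexed by $J$. We write $\mathbf 0$ and $\mathbf 1$ for vectors of zeros and ones, and $\mathbf i=\sqrt{-1}$. With $n$ firms, *smooth* means $n+1$ times continuously differentiable, up to the boundary of the domain. A map is *proper* if preimages of compact sets are compact.

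## 2 Model

There are $n\ge4$ firms selling a homogeneous good. In each market nature draws a state $\Theta\in\mathcal S$ and cost shocks $V=(V_1,\dots,V_n)\in[0,1]^n$. The set $\mathcal S\subset\mathbb R^d$, with $d\ge1$, is a product of nondegenerate closed intervals, which may be unbounded. Write $Z=(\Theta,V)$ and $M=\mathcal S\times[0,1]^n$.

All firms observe $\Theta$. The shock $V_j$ is observed by a set of firms $A_j\ni j$, its *audience*. The list $(A_1,\dots,A_n)$ is the *information network*, and $N_i=\{j:i\in A_j\}$ is the set of shocks that firm $i$ observes. Outputs and the price are

$$Q=\mathfrak q(\Theta,V),\qquad P=\mathfrak p(Q^+,\Theta)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0, \tag{1}$$

where $\mathfrak q_i$ depends on $v$ only through $v_{N_i}$. The state may shift demand, costs and beliefs at the same time. AZ's linear model, with demand shock $U$ and common cost shock $W$, has this form with $\Theta=U-W$ and $A_j=\{j\}$.

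**Assumption 1.** *The inverse demand $\mathfrak p$ is smooth. The density of $Z$ is $f(\theta,v)=\mu(\theta)f(v\mid\theta)$, where both factors are smooth, $\mu>0$ in the interior of $\mathcal S$, and $f(v\mid\theta)>0$ on all of $M$.*

No independence is imposed. Positivity up to the boundary is standard in auction econometrics (Guerre, Perrigne and Vuong, 2000), but it is stronger than what AZ assume.

Let $B=\partial\mathfrak q/\partial\theta$ and $G=\partial\mathfrak q/\partial v$. The $j$th column of $G$ is $g_j$, with entries $g_{ij}$. A *$j$-edge* is a segment of $M$ on which $\theta$ is fixed, each $v_k$ with $k\ne j$ is fixed at 0 or 1, and $v_j$ runs from 0 to 1. Its endpoints are *vertices*. The union of all edges is the *skeleton*.

**Assumption 2.** *The map $\mathfrak q:M\to\mathbb R^n$ is smooth and proper, and:*

*(i) $-g_{jj}>\sum_{i\ne j}|g_{ij}|$ on $M$ for every $j$;*

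*(ii) if $i\in A_j$, there is a state in which $g_{ij}\ne0$ for all $v$;*

*(iii) if two distinct points of the skeleton give the same outputs, then one has $v=\mathbf 0$ and the other has $v=\mathbf 1$.*

Part (i) says that a firm cuts output when its cost rises, and by more than its rivals' combined reactions. Part (ii) says that information is sometimes used. It allows links that are active only in some states. Part (iii) is a non-overlap condition, and its exception accommodates symmetric firms. It concerns only the skeleton, since a typical output vector arises in a continuum of states.

The last assumption separates common shocks from widely shared cost shocks. The econometrician maintains one of its two versions.

**Assumption 3.** *One of the following holds everywhere on $M$.*

*(a) One common shock: $d=1$, every entry of $B$ is positive, $g_{ij}\ge0$ for $i\ne j$, and no audience contains all firms. In this case set $\bar d=1$.*

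*(b) Several common shocks: for known bounds $\bar d$ and $\kappa$, we have $d\le\bar d$ and $|A_j|\le\kappa$ for all $j$. For every nonzero $\delta\in\mathbb R^d$, the vector $B\delta$ has more than $2\kappa$ nonzero entries and $G^{-1}B\delta$ has at least $\bar d+3$.*

Version (a) extends AZ's monotonicity to networks. Version (b) says that any change in the state moves many firms and cannot be offset by changing only a few costs. It does not restrict the signs of the effects of the state.

To show that these conditions arise in equilibrium, consider the *linear-quadratic model*. Demand is $\mathfrak p(s,\theta)=\alpha(\theta)-\beta s$, and firm $i$'s marginal cost is $w_i(\theta)+\sigma_iv_i+\lambda q_i$. Here $\alpha$ and $w_i$ are affine, $\beta,\sigma_i>0$ and $\lambda\ge0$. Outputs are unrestricted in sign; they are positive if $\mathcal S$ is compact and demand is high enough. Information networks in games of this kind are studied by Currarini and Feri (2015).

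**Lemma 1.** *In the linear-quadratic model, let Assumption 1 hold with $\Theta,V_1,\dots,V_n$ independent.*

1. *For every network there is an affine Bayesian Cournot–Nash equilibrium, with*

$$g_{ij}=\frac{\sigma_j}{\lambda+\beta}\left(\frac{\beta}{\lambda+(|A_j|+1)\beta}-1\{i=j\}\right)\quad\text{for } i\in A_j. \tag{2}$$

2. *Let $d=1$, $\alpha(\theta)=\theta$ and $w$ be constant, and let no audience contain all firms. Then Assumptions 2 and 3(a) hold for almost every $\sigma$. They also hold if all $A_j=\{j\}$ and all $\sigma_j$ are equal.*

3. *Let $d\le\bar d$, $|A_j|\le\kappa$ and $n\ge d+\max\{2\kappa,\bar d+2\}$. Then Assumptions 2 and 3(b) hold for almost every choice of the slopes of $w$.*

4. *In the two "almost every" cases, let $\mathcal S$ be compact. Add $\epsilon$ times fixed, compactly supported $C^\infty$ functions to demand, to marginal costs and to $\log f$, and renormalize $f$. For small $\epsilon$, the resulting game has an equilibrium satisfying Assumptions 1–3.*

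Part 4 gives equilibria with nonlinear demand and dependent costs. With twenty producers, part 2 allows twelve of them to pool their information, and part 3 allows four common shocks with audiences of up to eight firms.

## 3 Identification

A *structure* consists of $\mathcal S$, $f$, the network, $\mathfrak q$ and $\mathfrak p$. The econometrician knows only the distribution of $(P,Q)$. We call two structures *admissible* if both satisfy Assumptions 1–3, with the same version of Assumption 3 and the same bounds. Tildes mark the second structure.

For intuition, take four firms and one common shock. Fix $V_2,V_3,V_4$ at extreme values. As $\Theta$ and $V_1$ vary, outputs sweep out a surface in $\mathbb R^4$. Suppose that firm 2 observes $V_1$, while firms 3 and 4 do not. On the surface, $Q_3$ and $Q_4$ depend only on $\Theta$, so they are functions of one another, whereas $Q_2$ can move with $Q_3$ held fixed. Holding $Q_3$ fixed also holds the state fixed, so $V_1$ then moves the market along one demand curve.

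Dependence among the shocks changes how often each part of the surface is visited, but it does not change these functional relations. The work lies in finding such surfaces in the data and in showing that no other structure can reproduce them.

### Information Network

**Theorem 1.** *Suppose that two admissible structures generate the same distribution of $Q$. Then $d=\tilde d$, and $A_j=\tilde A_j$ for every $j$. Moreover, there is a smooth bijection $\tau:\mathcal S\to\tilde{\mathcal S}$, with smooth inverse, such that each edge of $[0,1]^n$ traces the same curve of outputs, in the same direction, in states $\theta$ and $\tau(\theta)$.*

The map $\tau$ only relabels the states. The theorem uses neither prices nor first-order conditions. It therefore applies whether the firms that share information compete or collude, as long as their strategies satisfy the assumptions. Links are identified with their direction.

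### Demand

**Theorem 2.** *Suppose that two admissible structures generate the same distribution of $(P,Q)$. Then, for every $\theta\in\mathcal S$,*

$$\mathfrak p(s,\theta)=\tilde{\mathfrak p}(s,\tau(\theta))\quad\text{for all } s\in[\mathfrak q^+(\theta,\mathbf 1),\ \mathfrak q^+(\theta,\mathbf 0)].$$

By Assumption 2(i), this interval is the entire support of total output in state $\theta$.

The proof gives a formula. Let $x$ be the output vector at an interior point of an edge, in an interior state $\theta$. Let $\psi$ vanish on the swept surface near $x$ and have a generic normal vector as its gradient at $x$. Then

$$\mathfrak p(x^+,\theta)=\lim_{\chi}\ \lim_{\omega\to\infty}\frac{\mathbb E\big[P\,\chi(Q)\,e^{\mathbf i\omega\psi(Q)}\big]}{\mathbb E\big[\chi(Q)\,e^{\mathbf i\omega\psi(Q)}\big]}, \tag{3}$$

where the outer limit is over smooth kernels $\chi\ge0$ with $\chi(x)>0$ whose supports shrink to $x$. At $\omega=0$ the ratio is a kernel regression of price on outputs, which mixes all the states that can produce $x$. The oscillation removes every state but one.

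### Marginal Costs

Firms' beliefs involve the whole distribution of shocks, so recovering costs takes more. Call the connected components of the network, ignoring the direction of links, *groups*. They are identified by Theorem 1.

**Assumption 4.** *Given $\Theta$, the cost shocks of different groups are mutually independent. Removing any one group leaves at least four firms, whose strategies satisfy Assumptions 2 and 3 on their own, with the same version and bounds.*

Dependence within a group, and dependence on the state, remain unrestricted. At an interior Bayesian Cournot–Nash equilibrium, realized marginal cost satisfies

$$MC_i=\mathbb E[R_i\mid\Theta,V_{N_i}],\qquad R_i=\mathfrak p(Q^+,\Theta)+Q_i\,\partial_s\mathfrak p(Q^+,\Theta). \tag{4}$$

**Theorem 3.** *Under Assumptions 1–4, the joint distribution of $(\Theta,Q)$ is identified up to the relabeling $\tau$. If (4) holds, then $\mathbb E[MC_i\mid\Theta,Q_i]$ is identified. If in addition $N_j\subset N_i$ for all $j\in N_i$, then $MC_i$ itself is an identified function of $(\Theta,Q)$.*

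The last condition covers fully private information, clubs whose members pool their information, and hierarchies.

## 4 Discussion

This section examines two of the assumptions and then states what the results leave open.

### Complete Information

Assumption 3(a) requires each cost to be hidden from at least one rival. That clause cannot be dropped, even if linear demand and Cournot conduct are imposed.

**Proposition 1.** *Take a model from part 2 of Lemma 1 that satisfies Assumptions 1–3, with $\mathcal S=\mathbb R$ and all $A_j=\{j\}$. For every $\tilde\beta\in(\beta,\ \lambda+(n+2)\beta]$, the same distribution of $(P,Q)$ arises in the Cournot equilibrium of a linear-quadratic model with complete information, dependent shocks and demand slope $\tilde\beta$. That model satisfies Assumptions 1, 2 and 3(a), except that every audience contains all firms.*

A fully informed Cournot firm reacts to its rivals' costs only through total output, and total output can be folded into the state. This does not conflict with AZ's test against complete information, which conditions on an extreme value of the common shocks.

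### Densities That Vanish at the Boundary

Assumption 1 excludes densities that vanish at the boundary, such as the Beta densities that AZ estimate. With one common shock, the network does not require it.

**Proposition 2.** *Consider structures that satisfy Assumption 2, except possibly part (iii), and Assumption 3(a). Let $Z$ have any distribution with support $M$. Within this class, the support of $Q$ identifies the information network.*

This class contains AZ's linear model with $n\ge4$, under their own distributional assumptions.

### Scope

Each firm has one scalar cost shock, which a rival either observes or does not. Imperfect knowledge enters through dependence among the shocks. Demand is identified only where output falls in each state, and Theorem 3 recovers marginal costs only at realized outputs. Counterfactuals that leave these ranges need extrapolation. Finally, these are identification results. Formula (3) relies on fine features of the distribution, and we do not provide an estimator or a rate of convergence.

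## 5 Conclusion

Under Assumptions 1–3, correlated costs, latent common shocks and shared information leave different traces in the distribution of outputs. The information network and nonparametric demand can therefore be identified together, without instruments, independent costs or a model of conduct.

Two questions seem natural next. One is how many markets are needed to detect a link, and how much parametric restrictions reduce that number. The other is whether the argument extends to firms that receive several private signals.

## A Appendix: Proofs

We use two matrix facts.

**(F1)** A matrix satisfying Assumption 2(i) is strictly diagonally dominant, hence invertible. The property passes to principal submatrices and to averages. Averaging $G$ along a segment shows that $v_J\mapsto\mathfrak q_J(\theta,v)$ is one-to-one for every $J$, with the other arguments fixed.

**(F2)** If $G$ also has nonnegative off-diagonal entries and $b$ has positive entries, then $-G^{-1}b$ has positive entries. Indeed, write $-G=D-O$ with $D$ its diagonal. The column sums of $OD^{-1}\ge0$ are below one, so $-G^{-1}=D^{-1}\sum_{k\ge0}(OD^{-1})^k\ge D^{-1}$.

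### A.1 Proof of Lemma 1

*Part 1.* Expected profit is strictly concave in own output. The first-order conditions are

$$(T\mathfrak q)_i:=(\lambda+\beta)\mathfrak q_i+\beta\,\mathbb E[\mathfrak q^+\mid\theta,v_{N_i}]=\alpha(\theta)-w_i(\theta)-\sigma_iv_i .$$

Let $\mathbb E^j$ integrate out $v_j$, and let $\Pi_J=\prod_{j\in J}(I-\mathbb E^j)\prod_{j\notin J}\mathbb E^j$ be the Hoeffding projections, which sum to the identity. Conditioning on $(\theta,v_{N_i})$ keeps the components with $J\subset N_i$ and removes the others. Hence $T$ acts on the $J$-components as the invertible matrix $(\lambda+\beta)I+\beta\mathbf 1\mathbf 1'$, indexed by the firms with $J\subset N_i$.

The right-hand side has components only for $J=\emptyset$ and $J=\{j\}$. Solving for the latter gives (2). Solving for the former gives

$$B=[(\lambda+\beta)I+\beta\mathbf 1\mathbf 1']^{-1}\,\partial_\theta(\alpha\mathbf 1-w).$$

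By (2), $g_{ij}>0$ for $i\in A_j\setminus\{j\}$, and $g_j^+=-\sigma_j/(\lambda+(|A_j|+1)\beta)<0$. Thus Assumptions 2(i) and 2(ii) hold, and $\mathfrak q$ is proper whenever $B$ has rank $d$.

For the next two parts, put $H=-G^{-1}B$. Two points give the same outputs if and only if $v'-v=H(\theta'-\theta)$. If both lie on the skeleton, at least $n-2$ entries of $v'-v$ belong to $\{-1,0,1\}$.

*Part 2.* Here $B=\mathbf 1/(\lambda+(n+1)\beta)$, so Assumption 3(a) holds. By (2) and (F2), $H_i=y_i/\sigma_i$, where $y_i>0$ does not depend on $\sigma$. Suppose two distinct skeleton points give the same outputs, say with $\theta'>\theta$. Then $H_i(\theta'-\theta)=1$ for at least two firms. This is impossible when the $H_i$ are distinct, as they are for almost every $\sigma$. In the symmetric case all $H_i$ are equal, which forces $v=\mathbf 0$ and $v'=\mathbf 1$.

*Part 3.* Both $B$ and $H$ are invertible affine functions of the slopes of $w$. So, for almost all slopes, every $d\times d$ minor of $B$ and $H$ is nonzero, and no $(d+1)\times d$ submatrix of $H$ has a nonzero vector of $\{-1,0,1\}^{d+1}$ in its range. The first property implies that $B\delta$ and $H\delta$ have at least $n-d+1$ nonzero entries when $\delta\ne0$, which gives Assumption 3(b). Since $n-2\ge d+1$, the two properties together make $\mathfrak q$ one-to-one on the skeleton.

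*Part 4.* Consider the Banach space of smooth strategy profiles that respect the network, with the $C^{n+1}$ norm. The projections $\Pi_J$ are bounded in this norm, so $T$ has a bounded inverse. The perturbed first-order conditions define a continuously differentiable map of $(\epsilon,\mathfrak q)$ into this space. Its derivative in $\mathfrak q$ at $\epsilon=0$ is $T$. The implicit function theorem gives solutions $\mathfrak q^\epsilon\to\mathfrak q^0$. Profits remain strictly concave for small $\epsilon$, so these solutions are equilibria.

Assumption 1 is preserved, as are the strict inequalities and nonzero minors above. It remains to check Assumption 2(iii). On the skeleton,

$$|\mathfrak q^0(z)-\mathfrak q^0(z')|\ge c\,|z-z'|\quad\text{for some }c>0.$$

For $|z-z'|\ge1$ this follows from compactness and injectivity. For $|z-z'|<1$, the vector $v-v'$ has at most two nonzero entries, and $(\delta,\eta)\mapsto B\delta+G\eta$ is injective when $\eta$ is confined to any two coordinates. Since $M$ is convex, such a bound survives a small $C^1$ perturbation. ∎

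### A.2 Auxiliary Lemmas

A coordinate of $z\in M$ is *free* if it lies in the interior of its interval. A *face* of $M$ is obtained by declaring some coordinates free and fixing the rest at endpoints. Let $L(z)$ be the span of the partial derivatives of $\mathfrak q$ at $z$ with respect to the free coordinates. A point of a $j$-edge is *regular* if $v_j$ and all coordinates of $\theta$ are free. At such a point, $L(z)=\operatorname{range}B+\mathbb Rg_j$.

We define a set $\mathcal R$ of possible responses to a cost shock. Under Assumption 3(a), it consists of the vectors with exactly one negative entry, at least one zero entry, and a negative sum. Under 3(b), it consists of the nonzero vectors with at most $\kappa$ nonzero entries. Every column of $G$ and of $\tilde G$ belongs to $\mathcal R$.

**Lemma A.1.** *At every point of $M$:*

*(i) $G^{-1}B\delta$ has at least $\bar d+3$ nonzero entries for all $\delta\ne0$. In particular, $[B\ \ g_j]$ has rank $d+1$.*

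*(ii) Every $y\in\mathcal R$ of the form $y=B\delta+cg_j$ is a multiple of $g_j$.*

*Proof.* Under 3(b), part (i) is assumed. For (ii), $B\delta=y-cg_j$ has at most $2\kappa$ nonzero entries, so $\delta=0$.

Under 3(a), part (i) follows from (F2) and $n\ge4$. For (ii), put $u_i=g_{ij}/B_i$, so that $y_i/B_i=\delta+cu_i$. The second smallest of the numbers $u_i$ is zero, and so is the second smallest of the numbers $y_i/B_i$. If $c\ge0$, this gives $\delta=0$. If $c<0$, it gives $\delta+cu^*=0$, where $u^*\ge0$ is the second largest $u_i$. Then $\delta\ge0$ and $y^+=\delta B^++cg_j^+>0$, which contradicts $y\in\mathcal R$. ∎

**Lemma A.2.** *Take two admissible structures, possibly equal. Let $z_0$ be a regular point of a $j$-edge of the first, and put $x=\mathfrak q(z_0)$ and $L=L(z_0)$.*

*(i) Every $z\in\tilde M$ with $\tilde L(z)\subset L$ lies on the skeleton.*

*(ii) For almost every $\xi\in L^\perp$, each $z\in\tilde{\mathfrak q}^{-1}(x)$ with $\xi\perp\tilde L(z)$ satisfies $\tilde L(z)\subset L$.*

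*Proof.* (i) The columns of $\tilde G(z)$ for the free costs lie in $\mathcal R\cap L$. By Lemma A.1(ii) they are multiples of $g_j(z_0)$. They are linearly independent, so there is at most one.

(ii) There are finitely many faces, so fix one, with $e$ free state coordinates and $k$ free costs. Let $z$ be a preimage of $x$ in this face. Let $t$ be the dimension of the kernel of the Jacobian in the free coordinates, so that $\dim\tilde L(z)=e+k-t$. Apply the implicit function theorem to $e+k-t$ components of $\tilde{\mathfrak q}$ with independent gradients. It shows that the preimages of $x$ near $z$ in this face lie in a $t$-dimensional manifold $Y$.

Points with $t=0$ are therefore isolated, hence countable. Each of them with $\tilde L(z)\not\subset L$ rules out only a proper subspace of $L^\perp$.

Now let $t\ge1$. Kernel vectors have the form $(\delta,-\tilde G^{-1}\tilde B\delta)$, so $t\le e$. We can impose any $t-1$ linear conditions on the kernel and keep a nonzero vector. Use these conditions to set free cost entries to zero. Lemma A.1(i) then gives $k-(t-1)\ge\bar d+3$. Hence

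$$\dim\tilde L(z)=e+k-t\ge t+\bar d+2\ge t+1+\dim L .$$

So $t+1$ of the free partial derivatives are linearly independent modulo $L$, at $z$ and nearby. For $y\in Y$ near $z$, the vectors of $L^\perp$ orthogonal to these derivatives form a subspace of codimension $t+1$ in $L^\perp$, which is continuously differentiable in $y$. The union of these subspaces is a $C^1$ image of a manifold of dimension $\dim L^\perp-1$, so it is null in $L^\perp$. Countably many such neighborhoods cover the preimages with $t\ge1$. ∎

For the last lemma, fix $x\in\mathbb R^n$ and a real function $\psi$ that is smooth near $x$. Put $\xi=\nabla\psi(x)$ and $\phi=\psi\circ\mathfrak q$. Call $z$ *stationary* if $\mathfrak q(z)=x$ and $\xi\perp L(z)$. For a $C^n$ function $a$ on $M$, define

$$I(\omega)=\int_M a(z)\,\chi(\mathfrak q(z))\,e^{\mathbf i\omega\phi(z)}\,dz .$$

**Lemma A.3.** *For every smooth $\chi$ supported in a small enough ball around $x$, the following hold as $\omega\to\infty$.*

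*(i) If there is no stationary point, then $I(\omega)=O(\omega^{-n})$.*

*(ii) Suppose that the only stationary point is a regular point $z_0$ of a $j$-edge, lying in the face $F$. Suppose also that $\phi=0$ on $F$ near $z_0$, and that $\xi\cdot g_k(z_0)\ne0$ for all $k\ne j$. Then*

$$I(\omega)=\frac{c}{\omega^{n-1}}\int_F\frac{a\,\chi(\mathfrak q)}{\prod_{k\ne j}|\partial\phi/\partial v_k|}\,d\theta\,dv_j+O(\omega^{-n}),$$

*where $|c|=1$ and $c$ does not depend on $a$ or $\chi$. The support of $\chi(\mathfrak q)$ in $F$ shrinks to $z_0$ as the ball shrinks.*

*Proof.* Each nonstationary preimage of $x$ has a neighborhood in which some coordinate stays free and the derivative of $\phi$ in that coordinate does not vanish. In case (ii), $z_0$ has a neighborhood in which $\theta$ and $v_j$ stay free and each $\partial\phi/\partial v_k$, $k\ne j$, keeps its sign.

The set $\mathfrak q^{-1}(x)$ is compact. Take a finite smooth partition of unity near it, subordinate to these neighborhoods, whose member at $z_0$ equals one near $z_0$. By properness, the partition sums to one on the support of $\chi(\mathfrak q)$ when the ball is small. On each nonstationary piece, integrate by parts $n$ times in the chosen coordinate. There are no boundary terms, so the piece is $O(\omega^{-n})$. This proves (i).

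Near $z_0$, let $u_k\ge0$ be the distance of $v_k$ from its value at $z_0$, for $k\ne j$. For a compactly supported amplitude $b$,

$$\int_0^\infty b\,e^{\mathbf i\omega\phi}\,du_k=\frac{\mathbf i}{\omega}\left[\frac{b\,e^{\mathbf i\omega\phi}}{\partial_{u_k}\phi}\right]_{u_k=0}+\frac{\mathbf i}{\omega}\int_0^\infty\partial_{u_k}\!\Big(\frac{b}{\partial_{u_k}\phi}\Big)e^{\mathbf i\omega\phi}\,du_k .$$

Apply this once in each of the $n-1$ variables $u_k$. Taking the boundary term every time gives the stated leading term, because $\phi=0$ on $F$. Every other term carries the factor $\omega^{-(n-1)}$ and still contains an integral over some $u_k$. One more application makes it $O(\omega^{-n})$.

Finally, by Assumption 2(iii), $z_0$ is the only preimage of $x$ in the closure of $F$. Properness then gives the last claim. It also shows that the member of the partition at $z_0$ equals one on the support of $\chi(\mathfrak q)$ in $F$. ∎

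### A.3 Proof of Theorem 1

Let $E_j$ be the union of the $j$-edges and $K_j=\mathfrak q(E_j)$. These sets are closed, because $\mathfrak q$ is proper.

*Step 1: the skeletons have the same image.* Let $z_0\in E_j$ be regular, and put $x=\mathfrak q(z_0)$ and $L=L(z_0)$. By Lemma A.1(i), $\mathfrak q$ maps a neighborhood of $z_0$ in its face onto a smooth manifold with tangent space $L$ at $x$. Write this manifold locally as $\{x+y+\gamma(y):y\in L\}$, where $\gamma$ takes values in $L^\perp$ and vanishes at 0 together with its derivative.

By Lemma A.1(ii) and the invertibility of $G$, we have $g_k(z_0)\notin L$ for $k\ne j$. So we can choose $\xi\in L^\perp$ with $\xi\cdot g_k(z_0)\ne0$ for all $k\ne j$, and such that Lemma A.2(ii) holds for both structures. For $y\in L$ and $y'\in L^\perp$, define

$$\psi(x+y+y')=\xi\cdot(y'-\gamma(y)).$$

This function vanishes on the manifold and has gradient $\xi$ at $x$.

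By Lemma A.2, every stationary point of the first structure lies on the skeleton. By Assumption 2(iii), it equals $z_0$. Take $\chi\ge0$ with $\chi(x)>0$, and $a=f$. Lemma A.3(ii) shows that $\mathbb E[\chi(Q)e^{\mathbf i\omega\psi(Q)}]$ has exact order $\omega^{-(n-1)}$. This expectation is the same in the second structure, which must therefore have a stationary point $\tilde z$, by Lemma A.3(i). Lemma A.2 gives

$$\tilde{\mathfrak q}(\tilde z)=x,\qquad\tilde L(\tilde z)\subset L,\qquad\tilde z\text{ lies on the skeleton.} \tag{A.1}$$

Regular points are dense in $E_j$, so $\bigcup_jK_j\subset\bigcup_j\tilde K_j$. By symmetry the two sets are equal. Their Hausdorff dimensions are $d+1$ and $\tilde d+1$, so $d=\tilde d$.

*Step 2: the responses agree.* The nonregular points of the second skeleton lie in finitely many faces of dimension at most $d$. Their image has zero $(d+1)$-dimensional measure. So, for a dense set of $z_0\in E_j$, the point $\tilde z$ in (A.1) is a regular point of some $l$-edge.

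Then $\tilde g_l(\tilde z)\in\mathcal R\cap L$, so it is a multiple of $g_j(z_0)$. By Assumption 2(i), the entry of largest absolute value is the $l$th in the first vector and the $j$th in the second, and both are negative. Hence $l=j$ and the multiple is positive.

Taking limits and using properness, we find that each $z\in E_j$ has a partner $\tilde z\in\tilde E_j$ with

$$\tilde{\mathfrak q}(\tilde z)=\mathfrak q(z),\qquad\tilde g_j(\tilde z)\text{ a positive multiple of }g_j(z). \tag{A.2}$$

By symmetry, $K_j=\tilde K_j$.

*Step 3: the edges trace the same curves.* By Assumption 2(iii), $C=K_1\cap K_2$ is exactly the set of outputs produced at vertices, in both structures. Let $E_j^\circ$ be $E_j$ without its vertices. By the same assumption, $\mathfrak q$ maps $E_j^\circ$ one-to-one onto $K_j\setminus C$. This map is a homeomorphism by properness and an immersion by Lemma A.1(i). The same holds for $\tilde{\mathfrak q}$, so

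$$h=\tilde{\mathfrak q}^{-1}\circ\mathfrak q:E_j^\circ\to\tilde E_j^\circ$$

is smooth and has a smooth inverse.

Differentiate $\tilde{\mathfrak q}\circ h=\mathfrak q$ with respect to $v_j$. By (A.2) and the full rank of $[\tilde B\ \ \tilde g_j]$, the state component of $h$ has zero derivative and its $v_j$ component has positive derivative. So $h$ sends each open $j$-edge into a single open $j$-edge, preserving direction, and so does $h^{-1}$. The two structures therefore generate the same collection of output curves, with the same labels $j$ and the same directions.

*Step 4: the curves determine the states and the network.* Call two curves *adjacent* if they share an endpoint at which exactly $n$ curves end. An output vector produced at two distinct vertices is an endpoint of $2n$ curves, so adjacent curves belong to the same state.

Conversely, by Assumption 2(iii), exactly $n$ curves end at the image of any vertex with $v\notin\{\mathbf 0,\mathbf 1\}$. Any two edges of the cube are joined by a chain of edges that meet at such vertices. Hence the classes generated by adjacency are exactly the states. The classes are the same in both structures, which defines the bijection $\tau$.

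Within a state, distinct vertices have distinct images by (F1), and a vertex has $v_j=0$ exactly when its $j$-curve starts there. Thus $\mathfrak q(\theta,v)=\tilde{\mathfrak q}(\tau(\theta),v)$ at every vertex, and corresponding edges trace the same curve. The map $\tau$ is the state component of $h$ at the midpoint of a fixed edge of the cube. So $\tau$ is smooth, and by symmetry so is its inverse.

Finally, by Assumption 2(ii), $i\in A_j$ if and only if the $i$th output varies along some $j$-curve. Hence $A_j=\tilde A_j$. ∎

### A.4 Proof of Theorem 2

We prove a slightly more general claim. Let $Y$ be a variable such that $(Y,Q)$ has the same distribution in both structures. Suppose that its conditional mean given the shocks is a smooth function, $m$ in the first structure and $\tilde m$ in the second. We claim that

$$m=\tilde m\circ h\quad\text{on every }E_j^\circ. \tag{A.3}$$

Let $z_0\in E_j$ be regular. Since $\tau$ preserves interiors, $h(z_0)$ is regular too. Neighborhoods of $z_0$ and $h(z_0)$ in their faces have the same image, so $\tilde L(h(z_0))=L(z_0)$.

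Choose $\xi$ and $\psi$ as in Step 1, requiring also that $\xi\cdot\tilde g_k(h(z_0))\ne0$ for $k\ne j$. Lemma A.3(ii) then applies in both structures. Use it with $a=mf$ and with $a=f$. As $\omega\to\infty$, the ratio

$$\mathbb E\big[Y\chi(Q)e^{\mathbf i\omega\psi(Q)}\big]\Big/\mathbb E\big[\chi(Q)e^{\mathbf i\omega\psi(Q)}\big]$$

converges to an average of $m$, with nonnegative weights, over a set that shrinks to $z_0$ with the support of $\chi$. The iterated limit is therefore $m(z_0)$. Computed in the second structure, it is $\tilde m(h(z_0))$. Continuity extends the equality to all of $E_j^\circ$, which proves (A.3).

Now take $Y=P$, so that $m=\mathfrak p(\mathfrak q^+,\theta)$. This gives (3). It also gives $\mathfrak p(s,\theta)=\tilde{\mathfrak p}(s,\tau(\theta))$ for every total output $s$ attained on an edge in state $\theta$. Along a path of edges from $v=\mathbf 0$ to $v=\mathbf 1$, total output takes every value in the stated interval. ∎

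### A.5 Proof of Theorem 3

Take two admissible structures that satisfy Assumption 4 and generate the same distribution of $(P,Q)$. By Theorem 1 they have the same groups. Fix a group $c$, and write $-c$ for the other firms.

The outputs $Q_{-c}$ depend only on $(\Theta,V_{-c})$, whose density satisfies Assumption 1. So Theorem 1 and (A.3) apply to these firms alone, with some relabeling $\tau_c$. Take a vertex $v$ with $v_{-c}\notin\{\mathbf 0,\mathbf 1\}$. Then

$$\tilde{\mathfrak q}_{-c}(\tau_c(\theta),v)=\mathfrak q_{-c}(\theta,v)=\tilde{\mathfrak q}_{-c}(\tau(\theta),v),$$

so $\tau_c=\tau$ by Assumption 2(iii) for the firms in $-c$.

Let $Y=\varphi(Q_c)$, where $\varphi$ is $C^\infty$ with compact support. By conditional independence, $\mathbb E[Y\mid\Theta,V_{-c}]$ is a smooth function of $\Theta$ alone. By (A.3), $Q_c$ has the same distribution in states $\theta$ and $\tau(\theta)$. The groups' outputs are conditionally independent, so the same is true of $Q$.

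Let $\mu^*=(\tilde\mu\circ\tau)\,|\det\partial_\theta\tau|$ be the density of $\tau^{-1}(\tilde\Theta)$, which is $C^n$. Mixing the conditional distributions of $Q$ with $\mu$ or with $\mu^*$ gives the same result. Hence $I(\omega)=0$ for $a=(\mu-\mu^*)f(v\mid\theta)$. Apply Lemma A.3(ii) as in Step 1 and shrink the support of $\chi$. This gives $a=0$ at every regular point, so $\mu=\mu^*$.

By Theorem 2, $R_i$ is an identified function of $(\Theta,Q)$. Since $Q_i$ is a function of $(\Theta,V_{N_i})$, equation (4) gives $\mathbb E[MC_i\mid\Theta,Q_i]=\mathbb E[R_i\mid\Theta,Q_i]$. If $N_j\subset N_i$ for all $j\in N_i$, then $Q_{N_i}$ is a function of $(\Theta,V_{N_i})$, and it is one-to-one in $V_{N_i}$ by (F1). Hence $MC_i=\mathbb E[R_i\mid\Theta,Q_{N_i}]$. ∎

### A.6 Proof of Proposition 1

Put $\Delta=\lambda+(n+1)\beta$. By Lemma 1, $Q_i=\Theta/\Delta+c_i-\sigma_iV_i/(\lambda+2\beta)$ for some constants $c_i$. Define

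$$\tilde\Theta=\Theta+(\tilde\beta-\beta)Q^+,\qquad r=\frac{\beta}{\tilde\beta-\beta},\qquad\tilde\lambda=(1+r)\Delta-\tilde\beta .$$

The bound on $\tilde\beta$ gives $\tilde\lambda\ge0$. We have $P=\tilde\Theta-\tilde\beta Q^++\varepsilon$, and also $(1+r)\tilde\Theta-\tilde\beta Q^+=(1+r)\Theta$. Substituting the latter into the expression for $Q_i$ gives

$$\tilde\Theta-\tilde\beta Q^+-\tilde\beta Q_i=-r\tilde\Theta-(1+r)\Delta c_i+\frac{(1+r)\Delta\sigma_i}{\lambda+2\beta}V_i+\tilde\lambda Q_i .$$

This is the complete-information Cournot first-order condition, with the right-hand side as marginal cost. Profits are strictly concave, so $Q$ is the equilibrium.

The responses to costs have the form (2) with $|A_j|=n$. The response of each output to $\tilde\theta$ is $(1+r)/(\tilde\lambda+(n+1)\tilde\beta)>0$. The map $(\theta,v)\mapsto(\tilde\theta,v)$ is an affine bijection of $\mathbb R\times[0,1]^n$ that preserves $v$. So Assumption 1, properness and Assumption 2(iii) carry over. ∎

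### A.7 Proof of Proposition 2

The support of $Q$ is the closed set $\Sigma=\mathfrak q(M)$. Suppose that a second structure has the same support. Lemmas A.1 and A.2(i) remain valid, since they use neither Assumption 1 nor Assumption 2(iii).

Let $z_0=(\theta_0,v_0)$ be a regular point of a $j$-edge at which some cost shock equals 0 and another equals 1. Put $x=\mathfrak q(z_0)$, and suppose $\mathfrak q(\theta,v)=x$. Averaging the Jacobian along the segment from $z_0$ to $(\theta,v)$ and using (F2) gives $v-v_0=(\theta-\theta_0)y$, where $y$ has positive entries. The two extreme costs force $\theta=\theta_0$, so $z_0$ is the only preimage of $x$.

Let $\Gamma$ be the closed convex cone of directions pointing into $M$ at $z_0$, and let $J=[B\ \ G]$ at $z_0$. The same argument shows that $\Gamma$ meets the kernel of $J$ only at zero. Hence $|\mathfrak q(z)-x|\ge c|z-z_0|$ near $z_0$, for some $c>0$. With properness and the uniqueness of the preimage, this implies that the tangent cone of $\Sigma$ at $x$ is contained in $J\Gamma$.

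Suppose that $Ju=-Ju'$ with $u,u'\in\Gamma$. Then $u+u'$ lies in both $\Gamma$ and the kernel of $J$, so $u=-u'$. Thus $u$ moves only free coordinates, and $Ju\in L(z_0)$. It follows that every linear subspace of the tangent cone lies in $L(z_0)$.

For any $\tilde z\in\tilde{\mathfrak q}^{-1}(x)$, the space $\tilde L(\tilde z)$ is such a subspace, so (A.1) holds. As in Step 2 of the proof of Theorem 1, for a dense set of such points $z_0$ the vector $\tilde g_j(\tilde z)$ is a positive multiple of $g_j(z_0)$. If $i\in A_j$, Assumption 2(ii) gives a nonempty open set of these points at which $g_{ij}\ne0$. Hence $i\in\tilde A_j$. The reverse inclusion follows by symmetry. ∎
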